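\documentclass[12pt]{iopart}

\expandafter\let\csname equation*\endcsname\relax
\expandafter\let\csname endequation*\endcsname\relax
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title[Sharp bounds on the average mutual information]{Sharp bounds on the average mutual information of fermionic Gaussian states with given entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The mutual information of a mixed fermionic Gaussian state, averaged over Haar random Gaussian unitaries, is known for every spectrum, but it depends on that spectrum in an involved way. We determine exactly how far it is fixed by the entropy of the state. For every number of modes $N$ and every bipartition, the average is a strictly Schur-convex function of the single-mode entropies. Among Gaussian states of given entropy $S$, the maximally degenerate spectrum is therefore the unique minimiser. The unique maximiser consists of pure and maximally mixed modes, with at most one exception. Two halves of a Gaussian state share on average at least one half of the deficit $N\log 2-S$ and, for $N\to\infty$, at most the fraction $3-\frac32\log_23\approx0.623$. Both constants are optimal. For the second Rényi entropy, minimiser and maximiser trade places. The proofs rest on an exact probabilistic formula for the derivative of the average subsystem entropy, which also yields the upper boundary in closed form in the thermodynamic limit.
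\end{abstract}

\section{Introduction}\label{sec:intro}

Since Page's work on Haar random pure states~\cite{Page}, average subsystem entropies have served as benchmarks for the correlations in many-body systems. For free fermions the appropriate benchmark is the ensemble of pure Gaussian states. Its Page curve is known exactly~\cite{BHK}, and at leading order it also describes eigenstates of random quadratic Hamiltonians~\cite{LRV}, see~\cite{review} for a review. Much of the usefulness of these curves comes from the fact that they contain no parameter apart from the sizes of the subsystems.

This simplicity is lost for mixed states. Hackl, Kieburg and Maldonado~\cite{HKM}, building on the random matrix results of~\cite{KFI}, computed the average mutual information $\langle I_{AB}\rangle$ of Gaussian states whose complex structure has fixed singular values $y_1,\ldots,y_N$. Their general result is a threefold integral, including a complex contour, in which all $N$ singular values appear. In the thermodynamic limit they obtained a closed formula for the maximally degenerate spectrum $y_1=\ldots=y_N$. Often, however, one knows the entropy of a state and not its spectrum. This raises the question of what the degenerate formula says about other states of the same entropy, and how accurate any Page curve can be if it uses the entropy alone.

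We answer this question for Gaussian states at every system size. The degenerate spectrum gives the exact lower bound on $\langle I_{AB}\rangle$ at given entropy. The exact upper bound comes from the opposite spectrum $(1,\ldots,1,y',0,\ldots,0)$, and every value in between occurs. In terms of the entropy deficit $D=N\log2-S(\rho)$, every Gaussian state therefore satisfies
\begin{equation}\label{intro.bound}
\langle I_{AB}\rangle\geq\frac{4N_AN_B}{N(2N-1)}\,D .
\end{equation}
This constant is optimal, and we also find the optimal constant in the opposite direction. The direction of the inequalities depends on the entropy used. If the second Rényi entropy replaces the von Neumann entropy, then~\eqref{intro.bound} is reversed with the same constant, and the two extremal spectra are exchanged.

The closest extremal problem that we know of is that of Aliverti-Piuri, Liebert and Schilling~\cite{ALS}. They fix the spectrum of a number-conserving Gaussian state and maximise the mutual information over the choice of orbitals. We instead average over the choice of modes and optimise over the spectrum. Our two extremal spectra are analogues of the binary symmetric and the binary erasure channel, which are extremal in Mrs.\ Gerber's lemma~\cite{WZ} and in the bounds on information combining~\cite{SSZ}. In that classical setting, Hirche~\cite{Hirche} showed that the two channels can exchange their roles for Rényi entropies. Those results come down to the convexity of a function of one variable. A random projection couples all $N$ singular values, so a different argument is needed here.

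Our argument starts from the level density of~\cite{HKM}. The derivative of its Green function with respect to one singular value factorises. This turns the derivative of the entropy into the expectation of an increasing function of independent random variables, which can be compared stochastically. Related half-axis integrals were used by Jozsa and Mitchison~\cite{JM} to obtain the signs of derivatives of the subentropy~\cite{JRW}, a quantity associated with random projections of rank one.

The article is organised as follows. In Sec.~\ref{sec:setting}, we recall the ensemble and formulate the extremal problem. In Sec.~\ref{sec:response}, we derive the probabilistic representation and its monotonicity properties. The bounds at finite size are proven in Sec.~\ref{sec:finite}, which also contains the Rényi case and two examples. Section~\ref{sec:limit} treats the thermodynamic limit, and Sec.~\ref{sec:summary} gives a summary and some open questions.

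\section{Entropy deficit of fermionic Gaussian quantum states}\label{sec:setting}

We consider $N=N_A+N_B$ fermionic modes with $N_A,N_B\geq1$. A Gaussian state $\rho$ is determined by a real antisymmetric $2N\times2N$ matrix $J$, its complex structure or covariance matrix. The eigenvalues of $J$ are $\pm\ii y_j$ with singular values $y_1,\ldots,y_N\in[0,1]$. The von Neumann entropy is $S(\rho)=\sum_j[\log2-g(y_j)]$, see~\cite{review,HKM}, where
\begin{equation}\label{g.def}
g(y)=\frac{1+y}{2}\log(1+y)+\frac{1-y}{2}\log(1-y)=\sum_{k=1}^\infty\frac{y^{2k}}{2k(2k-1)}.
\end{equation}
This function increases from $g(0)=0$ to $g(1)=\log2$, with $g'(y)={\rm artanh}(y)$. We call
\begin{equation}
\delta_j=g(y_j)\qquad{\rm and}\qquad D=\sum_{j=1}^N\delta_j=N\log2-S(\rho)
\end{equation}
the entropy deficits of the modes and of the state. The vectors $y\in[0,1]^N$ and $\delta\in[0,\log2]^N$ are equivalent coordinates for the spectrum.

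The ensemble of~\cite{HKM} is
\begin{equation}
J=M\,{\rm diag}(\ii y_1\tau_2,\ldots,\ii y_N\tau_2)\,M^{-1},
\end{equation}
where $\tau_2$ is the second Pauli matrix and $M\in{\rm O}(2N)$ is Haar distributed. Brackets $\langle\cdot\rangle$ denote the average over $M$. The reduced state of $m$ modes is Gaussian, and its complex structure is a diagonal $2m\times2m$ block $[J]_m$ of $J$. Let $x_1,\ldots,x_m$ be the singular values of this block. The average deficit of the subsystem is
\begin{equation}
F_m=\Big\langle\sum_{j=1}^mg(x_j)\Big\rangle ,
\end{equation}
and the mutual information $I_{AB}=S_A+S_B-S(\rho)$ has the average
\begin{equation}\label{I.F}
\langle I_{AB}\rangle=D-F_{N_A}-F_{N_B}.
\end{equation}

We want to find the range of~\eqref{I.F} at fixed $D$. To compare spectra we use majorisation. A vector $\delta'$ majorises $\delta$ if, up to a permutation, it arises from $\delta$ by finitely many transfers
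\begin{equation}\label{transfer}
(\delta_j,\delta_k)\to(\delta_j+\epsilon,\delta_k-\epsilon)\qquad{\rm with}\quad\delta_j\geq\delta_k,\quad\epsilon>0.
\end{equation}
This is equivalent to the usual definition by partial sums~\cite[Lemma~2.B.1]{MOA}. A symmetric function is strictly Schur-convex if each transfer strictly increases it, and strictly Schur-concave if each transfer strictly decreases it. These notions do not change if the deficits are replaced by the mode entropies $\log2-\delta_j$.

At fixed $D\in[0,N\log2]$, the smallest and the largest vector in this order correspond to the spectra
\begin{align}
y^-&=(y_0,\ldots,y_0), && Ng(y_0)=D,\label{yminus}\\
y^+&=(\underbrace{1,\ldots,1}_{n},y',0,\ldots,0), && n=\lfloor D/\log2\rfloor,\quad g(y')=D-n\log2,\label{yplus}
\end{align}
where $y'$ is absent if $n=N$. We write $I_-(D)$ and $I_+(D)$ for the values of $\langle I_{AB}\rangle$ at $y^-$ and $y^+$.

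\section{Response of a random projection to the spectrum}\label{sec:response}

Throughout this section we fix $1\leq m\leq N-1$ and write $\nu=2(N-m)$ for the corank of the projection. Thus $\nu$ is even and $2\leq\nu\leq2N-2$. In subsection~\ref{sec:green}, we differentiate the Green function of $[J]_m$ with respect to one singular value of $J$. We convert the result into a formula for the entropy in subsection~\ref{sec:prob} and study its monotonicity in subsection~\ref{sec:mono}.

\subsection{Factorisation of the derivative of the Green function}\label{sec:green}

The only input from random matrix theory is the $1$-point function of $x_1,\ldots,x_m$. For positive and pairwise distinct $y_l$ it is~\cite[Eqs.~(35) and~(42)]{HKM}
\begin{equation}
R_1(x)=\sum_{j=0}^{m-1}\frac{(2j+\nu)!}{(2j)!}x^{2j}\sum_{l=1}^N\frac{(y_l-x)_+^{\nu-1}}{(\nu-1)!}\oint\frac{\dd z}{2\pi\ii\,z^{N-m+j+1}}\prod_{k\neq l}\frac{z-y_k^2}{y_l^2-y_k^2}
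\end{equation}
for $x\geq0$, where $(a)_+=\max\{a,0\}$ and the contour encircles the origin. Let
\begin{equation}
P(x)=\prod_{k=1}^N(x^2-y_k^2)\qquad{\rm and}\qquad P_l(x)=\prod_{k\neq l}(x^2-y_k^2).
\end{equation}
The contour integral extracts the coefficient of $x^{2j+\nu}$ in $P_l(x)/P_l(y_l)$. The sum over $j$ is therefore a $\nu$th derivative,
\begin{equation}\label{R1}
R_1(x)=\sum_{l=1}^N\frac{(y_l-x)_+^{\nu-1}}{(\nu-1)!}\,\frac{P_l^{(\nu)}(x)}{P_l(y_l)}.
\end{equation}
Corners of Hermitian matrices have a kernel of the same type~\cite{Metcalfe}.

For $x\in\mathbb{C}\setminus[-1,1]$ we define the Green function
\begin{equation}
G(x)=\Big\langle\sum_{j=1}^m\frac{x}{x^2-x_j^2}\Big\rangle=\frac12\left\langle\Tr\,(x-\ii[J]_m)^{-1}\right\rangle.
\end{equation}
The second form shows that $G$ is smooth in $y$. We claim that for all $y\in[0,1]^N$
\begin{equation}\label{factor}
\frac{\partial G(x)}{\partial y_l}=2y_l\,P_l^{(\nu)}(x)\,C_l(x),\qquad C_l(x)=\int_x^\infty\frac{(u-x)^{\nu-1}}{(\nu-1)!}\,\frac{u\,\dd u}{(u^2-y_l^2)^2P_l(u)},
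\end{equation}
where the integral runs along the ray $u=vx$, $v\geq1$. The function $C_l$ is odd, holomorphic outside $[-1,1]$ and of order $x^{-2m-1}$ at infinity. Since $\nu$ is even, it satisfies
\begin{equation}\label{C.der}
C_l^{(\nu)}(u)=\frac{u}{(u^2-y_l^2)^2P_l(u)}.
\end{equation}

Both sides of~\eqref{factor} are continuous in $y$, so in the proof we may take the $y_l$ positive and distinct. Fix an even polynomial $\varphi$ and define a linear map on polynomials by
\begin{equation}
(Tp)(u)=\int_0^u\frac{(u-x)^{\nu-1}}{(\nu-1)!}\,\varphi(x)\,p^{(\nu)}(x)\,\dd x.
\end{equation}
It does not depend on $y$, it preserves evenness, and $(Tp)^{(\nu)}=\varphi\,p^{(\nu)}$. The quotient $Q_u(x)=[P(x)-P(u)]/(x^2-u^2)$ is a polynomial in $x^2$ and $u^2$ with $Q_{\pm y_l}=P_l$. Using~\eqref{R1} and $P'(\pm y_l)=\pm2y_lP_l(y_l)$, we obtain from the residue theorem
\begin{equation}\label{trace}
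\oint\frac{\dd x}{2\pi\ii}\,\varphi(x)G(x)=\int_0^1\varphi(x)R_1(x)\,\dd x=\sum_{l=1}^N\frac{(TP_l)(y_l)}{P_l(y_l)}=\oint\frac{\dd u}{2\pi\ii}\,\frac{u\,(TQ_u)(u)}{P(u)},
\end{equation}
where the contours are circles of radius $2$. A derivative in $y_l$ cancels the denominator $x^2-u^2$,
\begin{equation}
\frac{\partial}{\partial y_l}\frac{Q_u(x)}{P(u)}=\frac{1}{x^2-u^2}\,\frac{P_l(x)}{P_l(u)}\,\frac{\partial}{\partial y_l}\frac{x^2-y_l^2}{u^2-y_l^2}=\frac{2y_lP_l(x)}{(u^2-y_l^2)^2P_l(u)}.
\end{equation}
We differentiate~\eqref{trace}, insert~\eqref{C.der} and integrate by parts $\nu$ times. This gives
\begin{equation}
\oint\frac{\dd x}{2\pi\ii}\,\varphi\,\frac{\partial G}{\partial y_l}=2y_l\oint\frac{\dd u}{2\pi\ii}\,C_l^{(\nu)}\,TP_l=2y_l\oint\frac{\dd u}{2\pi\ii}\,\varphi\,P_l^{(\nu)}C_l.
\end{equation}
Both sides of~\eqref{factor} are odd, holomorphic outside $[-1,1]$ and vanish at infinity. The choices $\varphi(x)=x^{2k}$ show that their Laurent coefficients agree, which proves~\eqref{factor}.

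The coefficient of $x^{-3}$ in~\eqref{factor} gives the second moment, which we will need later,
\begin{equation}\label{second}
\Big\langle\sum_{j=1}^mx_j^2\Big\rangle=c_m\sum_{l=1}^Ny_l^2,\qquad c_m=\frac{(2N-2)!}{(2m-2)!}\,\frac{(2m)!}{(2N)!}=\frac{m(2m-1)}{N(2N-1)}.
\end{equation}

\subsection{A probabilistic representation}\label{sec:prob}

For $t>0$ and $z\leq1$, let $Y(t,z)$ be a random variable which takes the values $0$, $1$ and $2$ with the probabilities
\begin{equation}\label{Y.def}
\frac{1-z}{(1+t)^2-z},\qquad\frac{2t}{(1+t)^2-z}\qquad{\rm and}\qquad\frac{t^2}{(1+t)^2-z}.
\end{equation}
The terms in any sum of such variables are taken to be independent. We use $\EE$ and $\PP$ for this auxiliary randomness. If we expand
\begin{equation}\label{P.exp}
P_l(1+t)=\prod_{k\neq l}(1-y_k^2+2t+t^2)=\sum_{j=0}^{2N-2}a_jt^j,\qquad a_j\geq0,
\end{equation}
then $X_l(t)=\sum_{k\neq l}Y(t,y_k^2)$ takes the value $j$ with probability $a_jt^j/P_l(1+t)$. We claim that, whenever $y_l<1$,
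\begin{equation}\label{gradient}
\frac{\partial F_m}{\partial y_l}=2y_l\int_0^\infty\frac{t(1+t)}{[(1+t)^2-y_l^2]^2}\,\EE\,h(X_l(t))\,\dd t,\qquad h(j)=\Big(1-\frac{\nu}{j+1}\Big)_+ .
\end{equation}
The other singular values may lie anywhere in $[0,1]$.

To see this, note that $\int_1^\infty(x-1)x^{-2k-1}\dd x=1/[2k(2k-1)]$. The series~\eqref{g.def} thus gives
\begin{equation}
F_m=\int_1^\infty(x-1)\Big[G(x)-\frac mx\Big]\dd x.
\end{equation}
By~\eqref{P.exp}, every factor in~\eqref{factor} is non-negative for $x>1$. We may therefore interchange the integrals over $x$ and $u$,
\begin{equation}\label{swap}
\int_1^\infty(x-1)\frac{\partial G}{\partial y_l}\,\dd x=\int_1^\infty\frac{2y_l\,u\,\dd u}{(u^2-y_l^2)^2P_l(u)}\int_1^u\frac{(u-x)^{\nu-1}}{(\nu-1)!}(x-1)P_l^{(\nu)}(x)\,\dd x.
\end{equation}
With $u=1+t$, the inner integral is a sum of beta integrals and equals
\begin{equation}
\sum_{j\geq\nu}a_j\frac{j!}{(j-\nu)!}\,\frac{(j-\nu+1)!}{(j+1)!}\,t^{j+1}=t\sum_jh(j)a_jt^j=t\,P_l(1+t)\,\EE\,h(X_l(t)).
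\end{equation}
Hence~\eqref{swap} equals the right-hand side of~\eqref{gradient}. By Tonelli's theorem, its integral over an interval of values of $y_l$ is the corresponding increment of $F_m$. By dominated convergence, it is continuous in $y$ on the set $y_l<1$. This proves~\eqref{gradient}.

The total weight in~\eqref{gradient} is the derivative of the mode deficit, because an integration by parts gives
\begin{equation}
2y\int_0^\infty\frac{t(1+t)\,\dd t}{[(1+t)^2-y^2]^2}=y\int_0^\infty\frac{\dd t}{(1+t)^2-y^2}={\rm artanh}(y)=g'(y).
\end{equation}
For $z<1$, let $\mu_z$ be the probability measure on $(0,\infty)$ whose density is proportional to $t(1+t)/[(1+t)^2-z]^2$. We define the response function
\begin{equation}\label{chi.def}
\chi(z;z_2,\ldots,z_N)=\int_0^\infty\mu_z(\dd t)\,E(t),\qquad E(t)=\EE\,h\Big(\sum_{k=2}^NY(t,z_k)\Big).
\end{equation}
It is symmetric in $z_2,\ldots,z_N$. For $0<y_l<1$, equation~\eqref{gradient} now reads
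\begin{equation}\label{response}
\frac{\partial F_m}{\partial\delta_l}=\chi\big(y_l^2;(y_k^2)_{k\neq l}\big)\in[0,1].
\end{equation}
So $\chi$ is the fraction of a small additional deficit in one mode that is visible, on average, in the subsystem.

\subsection{Monotonicity of the response}\label{sec:mono}

The extremal properties of $y^\pm$ follow from two facts, valid for $z\in[0,1)$ and $z_2,\ldots,z_N\in[0,1]$.
\begin{itemize}
\item[(M1)] The response $\chi$ is strictly increasing in each of $z_2,\ldots,z_N$.
\item[(M2)] The response $\chi$ is strictly decreasing in $z$.
\end{itemize}

For the proof we read off from~\eqref{Y.def} that
\begin{equation}
\PP(Y\geq1)=\frac{t(t+2)}{t(t+2)+1-z},\qquad\PP(Y=2)=\frac{1}{1+2/t+(1-z)/t^2}.
\end{equation}
In both $t$ and $z$, the first probability is non-decreasing and the second is strictly increasing. Single out one summand $Y$ in~\eqref{chi.def} and call the sum of the other $N-2$ summands $Z$. Then
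\begin{equation}\label{one.step}
\begin{split}
\EE\,h(Y+Z)=\EE\,h(Z)&+\PP(Y\geq1)\,\EE[h(Z+1)-h(Z)]\\
&+\PP(Y=2)\,\EE[h(Z+2)-h(Z+1)].
\end{split}
\end{equation}
Both differences are non-negative because $h$ is non-decreasing. The last expectation is positive, since $\PP(Z=2N-4)>0$ and $h(2N-2)>h(2N-3)$. Thus $E(t)$ is strictly increasing in each $z_k$, which is (M1). Raising $t$ in one summand after the other shows in the same way that $E(t)$ is strictly increasing in $t$.

Now let $z<z'<1$. The ratio of densities
\begin{equation}\label{ratio}
\frac{\dd\mu_{z'}}{\dd\mu_z}(t)={\rm const}\times\Big(1+\frac{z'-z}{(1+t)^2-z'}\Big)^2
\end{equation}
is strictly decreasing in $t$. As both measures are normalised, it crosses the value $1$ at some $t_0>0$. Therefore
\begin{equation}
\chi(z';\ldots)-\chi(z;\ldots)=\int_0^\infty[E(t)-E(t_0)]\Big[\frac{\dd\mu_{z'}}{\dd\mu_z}(t)-1\Big]\mu_z(\dd t)<0,
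\end{equation}
which is (M2).

\section{Sharp bounds for finite systems}\label{sec:finite}

We solve the extremal problem in subsection~\ref{sec:extremal} and derive the optimal linear bounds in subsection~\ref{sec:constants}. The second Rényi entropy is treated in subsection~\ref{sec:renyi}. Two examples follow in subsections~\ref{sec:ex1} and~\ref{sec:ex2}.

\subsection{The extremal spectra}\label{sec:extremal}

\begin{theorem}\label{thm:main}
Let $N_A,N_B\geq1$. For Gaussian states, the averages $\langle S_A\rangle$, $\langle S_B\rangle$ and $\langle I_{AB}\rangle$ are strictly Schur-convex functions of $\delta\in[0,\log2]^N$. In particular, every spectrum with total deficit $D$ satisfies
\begin{equation}\label{main}
I_-(D)\leq\langle I_{AB}\rangle\leq I_+(D).
\end{equation}
Equality holds only for $y^-$ on the left and only for permutations of $y^+$ on the right. Every value between the two bounds is attained at deficit $D$.
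\end{theorem}

For the proof we follow a transfer~\eqref{transfer} continuously, say between the modes $1$ and $2$. In the interior of the path we have $0<\delta_2<\delta_1<\log2$, so that~\eqref{response} applies to both modes. Writing $z_j=y_j^2$ and using first (M2) and then (M1), we get
\begin{equation}\label{schur}
\frac{\partial F_m}{\partial\delta_1}=\chi(z_1;z_2,z_3,\ldots)<\chi(z_2;z_2,z_3,\ldots)<\chi(z_2;z_1,z_3,\ldots)=\frac{\partial F_m}{\partial\delta_2}.
\end{equation}
Since $F_m$ is continuous on the closed cube, the transfer strictly decreases it. So $F_m$ is strictly Schur-concave for each $1\leq m\leq N-1$. The first claim now follows from $\langle S_A\rangle=N_A\log2-F_{N_A}$, its counterpart for $B$, and~\eqref{I.F}. The bounds and their equality cases follow because~\eqref{yminus} and~\eqref{yplus} are the extremes of the majorisation order. Finally, the set of all $\delta$ with sum $D$ is connected, so all intermediate values occur. This proves the theorem.

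Since each $F_m$ was treated separately, the same statement holds for the multipartite mutual information $\sum_aS_{A_a}-S(\rho)$ of any partition into two or more non-empty sets of modes.

One may also draw the spectrum at random, as suggested in~\cite[Sec.~6]{HKM}. Let $y$ have any distribution, independent of $M$, with mean deficit $\bar D$. The exact range of the mean mutual information is then
\begin{equation}\label{ensembles}
\big[I_-(\bar D),\,\widehat I_+(\bar D)\big],
\end{equation}
where $\widehat I_+$ interpolates $I_+$ linearly between consecutive multiples of $\log2$. Indeed, let $\xi_j\in[0,1]$ be the singular values of $[J]_m$ for a pure state. By scaling,
\begin{equation}\label{scaling}
F_m(y^-)=\Big\langle\sum_{j=1}^mg(\xi_jy_0)\Big\rangle.
\end{equation}
Mrs.\ Gerber's lemma~\cite{WZ} states that $\delta\mapsto g(\xi g^{-1}(\delta))$ is concave for every $\xi\in[0,1]$. Hence $I_-$ is convex. By (M2), the function $I_+$ is convex between consecutive multiples of $\log2$, so $I_+\leq\widehat I_+$. By (M1), the increments $I_+((n+1)\log2)-I_+(n\log2)$ decrease with $n$, so $\widehat I_+$ is concave. Jensen's inequality applied to~\eqref{main} now confines the mean to the interval~\eqref{ensembles}. Its endpoints are attained by $y^-$ and by a random choice between two spectra in $\{0,1\}^N$ of adjacent ranks. Mixing these two ensembles gives the values in between.

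\subsection{Optimal linear bounds}\label{sec:constants}

The bounds~\eqref{main} have a simple consequence for the ratio $\langle I_{AB}\rangle/D$. To state it we define
\begin{equation}\label{b.def}
b_m=\frac{1}{\log2}\,\frac{(2N-2)!}{(2m-2)!\,(2N-2m-1)!}\int_0^1x^{2m-2}(1-x)^{2N-2m-1}g(x)\,\dd x.
\end{equation}

\begin{theorem}\label{thm:constants}
Let $N_A,N_B\geq1$. Every Gaussian state with $D>0$ satisfies
\begin{equation}\label{constants}
\frac{4N_AN_B}{N(2N-1)}\leq\frac{\langle I_{AB}\rangle}{D}\leq1-b_{N_A}-b_{N_B}.
\end{equation}
The lower bound is approached by $y^-$ as $y_0\to0$. The upper bound is attained by the spectrum $(1,0,\ldots,0)$.
\end{theorem}

For the lower bound, the series~\eqref{g.def} gives $\xi^2y_0^2/2\leq g(\xi y_0)\leq\xi^2g(y_0)$ for $\xi\in[0,1]$. Together with~\eqref{second} and~\eqref{scaling} this yields
\begin{equation}\label{sandwich}
\frac{y_0^2}{2g(y_0)}\,c_mD\leq F_m(y^-)\leq c_mD.
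\end{equation}
Schur-concavity then gives $F_m\leq c_mD$ for every spectrum, and $1-c_{N_A}-c_{N_B}=4N_AN_B/[N(2N-1)]$. The constant is optimal since $y_0^2/[2g(y_0)]\to1$ as $y_0\to0$.

For the upper bound, let $\psi(\delta)$ be the value of $F_m$ when one mode has deficit $\delta$ and all others have deficit zero. It vanishes at zero and is concave by (M2). To find $\psi(\log2)$, we set $y_1=1$ and let $\epsilon=\max_{k\geq2}y_k$ tend to zero in~\eqref{R1}. Only the term $l=1$ is present for $x>\epsilon$, and there $P_1(x)\to x^{2N-2}$. The region $x\leq\epsilon$ contributes at most $mg(\epsilon)$ to $F_m$. Thus $\psi(\log2)=b_m\log2$. If we raise the deficits from zero one after the other, (M1) and concavity give
\begin{equation}\label{superadd}
F_m\geq\sum_{l=1}^N\psi(\delta_l)\geq b_mD,
\end{equation}
with equality for $(1,0,\ldots,0)$. Inserting this into~\eqref{I.F} completes the proof.

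\subsection{Reversal for the second Rényi entropy}\label{sec:renyi}

For the Rényi entropy $\log(\Tr\rho^\alpha)/(1-\alpha)$, the deficit of a mode is
\begin{equation}
g_\alpha(y)=\frac{1}{\alpha-1}\log\frac{(1+y)^\alpha+(1-y)^\alpha}{2},
\end{equation}
and in particular $g_2(y)=\log(1+y^2)$. A superscript $(\alpha)$ indicates that $g$ is replaced by $g_\alpha$ in the definitions of $\delta$, $D$, $F_m$, $I_{AB}$ and $b_m$.

\begin{theorem}\label{thm:renyi}
Let $N_A,N_B\geq1$. For Gaussian states, $\langle I^{(2)}_{AB}\rangle$ is a strictly Schur-concave function of $\delta^{(2)}$. At fixed purity $\Tr\rho^2$, it is maximal only for the degenerate spectrum and minimal only for permutations of the spectrum of the form $(1,\ldots,1,y',0,\ldots,0)$. For $D^{(2)}>0$,
\begin{equation}\label{constants.renyi}
1-b^{(2)}_{N_A}-b^{(2)}_{N_B}\leq\frac{\langle I^{(2)}_{AB}\rangle}{D^{(2)}}\leq\frac{4N_AN_B}{N(2N-1)},
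\end{equation}
and both constants are optimal.
\end{theorem}

The proof uses the Green function on the imaginary axis. Since $\ii G(\ii x)=\langle\sum_jx/(x^2+x_j^2)\rangle$, we have
\begin{equation}
F_m^{(2)}=2\int_1^\infty\Big[\frac mx-\ii G(\ii x)\Big]\dd x.
\end{equation}
With $\widetilde P_l(x)=\prod_{k\neq l}(x^2+y_k^2)$, the factorisation~\eqref{factor} becomes
\begin{equation}
-\frac{\partial}{\partial y_l}\,\ii G(\ii x)=2y_l\widetilde P_l^{(\nu)}(x)\int_x^\infty\frac{(u-x)^{\nu-1}}{(\nu-1)!}\,\frac{u\,\dd u}{(u^2+y_l^2)^2\widetilde P_l(u)}.
\end{equation}
We interchange the integrals as in~\eqref{swap}. The factor $x-1$ is now absent, so the inner integral is the remainder in Taylor's formula for $\widetilde P_l$ at $x=1$. It consists of the terms of degree at least $\nu$ in $\widetilde P_l(1+t)=\prod_{k\neq l}(1+y_k^2+2t+t^2)$. Hence
\begin{equation}
\frac{\partial F_m^{(2)}}{\partial y_l}=4y_l\int_0^\infty\frac{1+t}{[(1+t)^2+y_l^2]^2}\,\PP\Big(\sum_{k\neq l}Y(t,-y_k^2)\geq\nu\Big)\dd t.
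\end{equation}
The total weight is $2y_l/(1+y_l^2)=g_2'(y_l)$, and so
\begin{equation}\label{response.renyi}
\frac{\partial F_m^{(2)}}{\partial\delta_l^{(2)}}=\widetilde\chi\big(-y_l^2;(-y_k^2)_{k\neq l}\big).
\end{equation}
Here $\widetilde\chi$ is defined as in~\eqref{chi.def}, with $h$ the indicator function of $j\geq\nu$ and with a density proportional to $(1+t)/[(1+t)^2-z]^2$.

The proof of subsection~\ref{sec:mono} gives (M1) and (M2) for $\widetilde\chi$ with all arguments in $[-1,0]$. The ratio~\eqref{ratio} keeps its form, and the last expectation in~\eqref{one.step} is now $\PP(Z=\nu-2)$. This is positive because all three probabilities in~\eqref{Y.def} are positive for $z\leq0$.

The arguments in~\eqref{response.renyi} decrease when the singular values increase. Therefore the inequalities~\eqref{schur} and~\eqref{superadd} are reversed. Concavity of the logarithm gives $\xi^2g_2(y_0)\leq g_2(\xi y_0)\leq\xi^2y_0^2$. Consequently $F_m^{(2)}\geq c_mD^{(2)}$, and the ratio of the two sides tends to one for the degenerate spectrum as $y_0\to0$. This proves the theorem.

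\subsection{Example 1: Two modes}\label{sec:ex1}

Take $N_A=N_B=1$ and $D=\log2$. By~\eqref{R1} and continuity, the level density is $2(1-x)$ for the spectrum $(1,0)$, and it is uniform on $[0,y_0]$ for the spectrum $(y_0,y_0)$. With $y_0\approx0.780$, the bounds~\eqref{main} are
\begin{equation}
I_-=\log2-2\int_0^1g(y_0x)\,\dd x\approx0.475,\qquad I_+=\frac53(1-\log2)\approx0.511.
\end{equation}
For the second Rényi entropy at $D^{(2)}=\log2$, the degenerate spectrum has $y_0^2=\sqrt2-1$ and gives $\langle I_{AB}^{(2)}\rangle\approx0.446$. The spectrum $(1,0)$ gives the smaller value $\log2-2(\pi-3)\approx0.410$.

\subsection{Example 2: Rényi entropies without an ordering}\label{sec:ex2}

Theorems~\ref{thm:main} and~\ref{thm:renyi} cannot be extended to cover all orders between $1$ and $2$. Fix $\alpha$ with $(\sqrt{13}-1)/2<\alpha<2$. We show that for $N_A=N_B$ large enough, $\langle I^{(\alpha)}_{AB}\rangle$ is neither Schur-convex nor Schur-concave in $\delta^{(\alpha)}$.

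For the spectrum $(y_1,y_2,0,\ldots,0)$ we have $[J]_{N/2}=W{\rm diag}(\ii y_1\tau_2,\ii y_2\tau_2)W^T$, where $W$ is an $N\times4$ corner of $M$. As $N\to\infty$, the matrix $W^TW$ converges in probability to one half of the identity. The two non-trivial singular values thus converge to $y_1/2$ and $y_2/2$, and
\begin{equation}\label{dilute}
\lim_{N\to\infty}\langle I_{AB}^{(\alpha)}\rangle=\sum_{j=1}^2\big[g_\alpha(y_j)-2g_\alpha(y_j/2)\big].
\end{equation}
The derivative of $2g_\alpha(y/2)$ with respect to $g_\alpha(y)$ is
\begin{equation}
\frac{g_\alpha'(y/2)}{g_\alpha'(y)}=\frac12+\frac{\alpha^2+\alpha-3}{8}\,y^2+\mathcal{O}(y^4).
\end{equation}
It is strictly increasing for small $y>0$. It is strictly decreasing near $y=1$, where $g_\alpha'$ has a finite positive limit while $g_\alpha''\to+\infty$. So a transfer between two almost maximally mixed modes strictly lowers~\eqref{dilute}, and a transfer between two almost pure modes strictly raises it. Both inequalities persist for large $N$. For $1.387<\alpha<1.95$, the failure of convexity and concavity in the corresponding scalar problem was found numerically in~\cite[Lemma~IV.16]{Hirche}.

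\section{The bounds in the limit of large systems}\label{sec:limit}

We return to the von Neumann entropy. Its volume term and constant term were obtained in~\cite[Sec.~5.2]{HKM} by a saddle point analysis. In subsection~\ref{sec:volume}, we derive another form of the volume term, with an explicit error bound that is uniform in the spectrum. We evaluate it for the two extremal spectra in subsection~\ref{sec:curves}.

\subsection{A uniform volume law}\label{sec:volume}

Let $f=m/N\in(0,1)$. The function
\begin{equation}
p(t)=\frac{1}{2N}\sum_{k=1}^N\EE\,Y(t,y_k^2)=\frac1N\sum_{k=1}^N\frac{t(1+t)}{(1+t)^2-y_k^2}
\end{equation}
increases strictly to $1$. For $0<v<1$ we set
\begin{equation}
\omega(v)=1+\inf\{t>0:\ p(t)>1-v\},\qquad\kappa(v)=\frac{1/v-\omega(v)}{1-v}.
\end{equation}
We claim that for every $y\in[0,1]^N$
\begin{equation}\label{volume}
|F_m-N\phi(f)|\leq\frac{D}{2(1-f)\sqrt N}\qquad{\rm with}\qquad\phi(f)=\int_0^f(f-v)\,\kappa(v)\,\dd v.
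\end{equation}

For the proof, let $H(u)=(1-(1-f)/u)_+$. This function has the Lipschitz constant $1/(1-f)$, and $h(j)=H((j+1)/(2N))$. The set of all $t>0$ with $t/(1+t)<1-v<p(t)$ is an interval of length $1/v-\omega(v)$. Tonelli's theorem therefore gives
\begin{equation}
\phi(f)=\int_0^\infty\dd t\int_{t/(1+t)}^{p(t)}H(u)\,\dd u.
\end{equation}
Since $N\partial p/\partial y_l$ is exactly the weight in~\eqref{gradient}, we obtain for $0<y_l<1$
\begin{equation}\label{difference}
\frac{\partial}{\partial\delta_l}\big[F_m-N\phi(f)\big]=\int_0^\infty\mu_{y_l^2}(\dd t)\,\EE\Big[H\Big(\frac{X_l(t)+1}{2N}\Big)-H(p(t))\Big].
\end{equation}
The variable $X_l(t)+1$ has variance at most $N-1$, and its mean differs from $2Np(t)$ by at most $1$. Hence $\EE|X_l(t)+1-2Np(t)|\leq\sqrt N$, and the modulus of~\eqref{difference} is at most $1/[2(1-f)\sqrt N]$. Both $F_m$ and $\phi$ vanish at $y=0$. Raising the deficits one after the other proves~\eqref{volume}.

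\subsection{The two boundary curves}\label{sec:curves}

Let $N\to\infty$ with $N_A/N\to f\in(0,1)$ and $D/N\to q\log2$, where $0<q\leq1$. By~\eqref{response}, the single mode $y'$ in $y^+$ changes $F_m$ by at most $\log2$, so it can be dropped. Equation~\eqref{volume} gives
\begin{equation}\label{limits}
\lim_{N\to\infty}\frac{I_\pm}{N}=q\log2-\phi_\pm(f)-\phi_\pm(1-f),
\end{equation}
where $\phi_\pm$ is the function $\phi$ of the respective limiting spectrum.

For the lower boundary we have $g(y_0)=q\log2$. With $\omega=1+t$, the equation $p=1-v$ becomes $v\omega^2-\omega+(1-v)y_0^2=0$, so that
\begin{equation}
\kappa_-(v)=\frac{2y_0^2}{1+\sqrt{1-4v(1-v)y_0^2}}.
\end{equation}
The resulting limit~\eqref{limits} is the quantity evaluated in closed form in~\cite[Sec.~5.3]{HKM}. At $f=1/2$, the substitution $v(1-v)y_0^2=u(1-u)$ gives $\phi_-(1/2)=u_0+\frac12\log(1-u_0)$ with $u_0=(1-\sqrt{1-y_0^2})/2$, in agreement with that result.

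For the upper boundary, a fraction $q$ of the modes is pure and the rest is maximally mixed. With $a=\sqrt{1-q}$ we find $p=(\omega^2-a^2)/[\omega(\omega+1)]$ and
\begin{equation}\label{omega.plus}
\omega_+(v)=\max\bigg\{1,\ \frac{1-v+\sqrt{(1+v)^2-4qv}}{2v}\bigg\}.
\end{equation}
The integral in~\eqref{volume} then equals $\phi_+(f)=U(f,\omega_+(f))$, where
\begin{equation}\label{U}
\begin{split}
U(f,\omega)={}&f\log f-f+\frac{1-q}{\omega}+\frac{2q}{\omega+1}\\
&+(f-q)\log\omega+(q+2f-2)\log(\omega+1)\\
&+(1-f)\big[(1-a)\log(\omega-a)+(1+a)\log(\omega+a)\big].
\end{split}
\end{equation}
To verify this, we compute $\partial_\omega U=(\omega-1)[1-(1-f)/p]\,\partial_\omega p$. This vanishes at $\omega=\omega_+(f)$, because there either $\omega=1$ or $p=1-f$. The first derivative of $U(f,\omega_+(f))$ is thus $\partial_fU$, and the second is $1/f-(\omega_+(f)-1)/(1-f)=\kappa_+(f)$. Finally, $U$ and $\partial_fU$ tend to zero as $f\to0$, since $\omega_+(f)=1/f+\mathcal{O}(1)$.

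For $0<q<1$ the two boundaries differ qualitatively. The lower one is analytic in $f$. The upper one has a jump in its third derivative at $f=q/2$ and at $f=1-q/2$, because~\eqref{omega.plus} has a kink at $v=1-q/2$. This is the size beyond which a subsystem must contain pure modes: the eigenspace of $\ii J$ for the eigenvalue $1$ has dimension $qN$, and it meets $\mathbb{C}^{2m}$ as soon as $qN>2(N-m)$. As a numerical illustration, for equal halves at half of the maximal entropy, $f=q=1/2$, the limiting range of $\langle I_{AB}\rangle/N$ runs from approximately $0.180$ to $0.207$.

The constants of Theorem~\ref{thm:constants} also have simple limits. The beta distribution in~\eqref{b.def} concentrates at $m/N$, so that
\begin{equation}\label{limit.constants}
\inf_{y\neq0}\frac{\langle I_{AB}\rangle}{D}\to2f(1-f),\qquad\sup_{y\neq0}\frac{\langle I_{AB}\rangle}{D}\to1-\frac{g(f)+g(1-f)}{\log2}.
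\end{equation}
At $f=1/2$ these values are $1/2$ and $3-\frac32\log_23\approx0.623$. By~\eqref{sandwich} and Theorem~\ref{thm:constants}, both are approached at the same deficit $D=\log2$. The corresponding interval for the second Rényi entropy runs from $1-2\log_2(5/4)\approx0.356$ to $1/2$.

\section{Summary and outlook}\label{sec:summary}

We determined all pairs of entropy and average mutual information that fermionic Gaussian states can have, for every system size and every bipartition. The maximally degenerate case solved in~\cite{HKM} is the exact lower boundary of this region, and it remains so when the spectrum is random, see~\eqref{ensembles}. The upper boundary belongs to the spectra~\eqref{yplus}, and its thermodynamic limit is given by~\eqref{limits} and~\eqref{U}.

These bounds settle how well the dependence on the spectrum can be replaced by a dependence on the entropy. For two halves of a large system,~\eqref{limit.constants} shows that the entropy determines the average mutual information up to a relative error of about $11\%$, and that no function of the entropy and the system size does better in the worst case. Theorem~\ref{thm:renyi} shows that the second Rényi entropy, a common substitute in replica calculations, predicts the opposite effect of an uneven spectrum.

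Two questions are not answered here. The first is for which Rényi orders one of the two orderings holds. We have settled $\alpha=1$ and $\alpha=2$, and for large equal halves we have excluded both orderings when $(\sqrt{13}-1)/2<\alpha<2$. The second concerns non-Gaussian states averaged over the same Gaussian unitaries. The upper bound fails for them: with the parity operator $\Pi$, the state $2^{-N}(1+\Pi)$ has maximally mixed marginals and hence $I_{AB}=D$. We do not know whether the finite-size lower bound in~\eqref{main} holds for all states that commute with $\Pi$.

\end{document}
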